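# Robust Learning of Arbitrary Markov Chains and Tree Ising Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain is easy to learn from clean trajectories, but a few corrupted ones can bias every transition, and the bias accumulates along the chain. Existing efficient remedies assume that the transition probabilities are balanced and that no state is rare. We remove these assumptions. Given an $\varepsilon$-corrupted sample from any finite, time-inhomogeneous Markov chain, our polynomial-time estimator has squared Hellinger error $O(\varepsilon)$, which is optimal, and total variation error $O(\varepsilon\log^3(1/\varepsilon))$. Neither bound depends on the length of the chain or on the number of states. The same guarantees follow for arbitrary product distributions, and for Ising models on a known tree or graph of bounded treewidth, at any temperature and with any external field.

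## 1. INTRODUCTION

High-dimensional data are often modeled one coordinate at a time. The basic example is the Markov chain

$$P(s_1,\dots,s_T)=\prod_{t=1}^T p_t(s_t\mid s_{t-1}),\tag{1}$$

where the state spaces are finite and the tables $p_t$ are unrestricted. Model (1) contains product distributions and the trajectories of Markov policies. After a change of variables, it also contains Ising models on trees.

On clean data, (1) is learned by counting transitions. Counting fails when a fraction $\varepsilon$ of the trajectories is corrupted, because its error can be of order $\min(1,\varepsilon T)$. Estimators built from tests avoid the factor $T$ [1, 2, 3], but their known implementations take exponential time. The question we address is whether a polynomial-time estimator can avoid this factor for every chain.

Earlier efficient estimators cover special cases. For arbitrary binary product distributions, Diakonikolas et al. [4] obtain total variation error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. Their error is nearly linear in $\varepsilon$ only for balanced marginals. For Bayesian networks with a known graph, the errors in [5, 6] grow polynomially with the inverses of the smallest conditional probability and the smallest probability of a parent configuration. For Ising models, [7] requires Dobrushin's high-temperature condition and restricts the external field. Rohatgi et al. [8] study the same accumulation of error under Hellinger misspecification. They show that next-token methods lose a factor $\Omega(T)$ on worst-case classes, and give evidence that a constant factor is intractable for autoregressive linear models. To our knowledge, no efficient estimator with a dimension-free error was known for (1).

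We answer the question affirmatively. The main obstacle is that a few corrupted trajectories can form the majority at many rare states, while almost every clean trajectory visits one of them. We exclude this by testing the data in both directions of time. The tests are imposed in a sum-of-squares relaxation, as in [9, 10], and analyzed with a forward–backward martingale decomposition in the manner of [11]. We round the relaxation by a median at each state. Medians are a known way to combine estimates and probability vectors when a minority of them is arbitrary [12, 13]. Here they combine the local solutions of one semidefinite program.

## 2. MARKOV CHAINS AS FLOWS

Fix a directed graph with $m$ edges and layers of states $S_0=\{o\},S_1,\dots,S_T$. Each edge joins a layer to the next, parallel edges are allowed, and every state lies on a *path* $x=(s_0,e_1,s_1,\dots,e_T,s_T)$. A *site* is a state or an edge. We write $Y_a(x)$ for the indicator that $x$ visits site $a$, and $Y(x)\in\{0,1\}^m$ for the vector of edge indicators.

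A *chain* $P$ assigns a probability vector $p_s=(p_e)$ to the edges leaving each nonterminal state $s$. Its *flow* is $\pi_a=P(Y_a=1)$. A *fan* is a pair $(s,J)$, where $J\ne\emptyset$ is either the set of edges leaving $s$ or the set entering $s$. A nonnegative vector $\pi$ is the flow of a chain exactly when

$$\pi_o=1,\qquad \pi_s=\sum_{e\in J}\pi_e\quad\text{for every fan }(s,J).\tag{2}$$

Let $x_1,\dots,x_N$ be independent paths from an arbitrary distribution $\mu$. An adversary inspects them and replaces at most $\varepsilon N$ by other paths. We observe the result $y_1,\dots,y_N$.

We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and $d_{TV}$ for total variation distance. Note that $H^2\le2d_{TV}$, and that $Q(A)\le2P(A)+2H^2(P,Q)$ for every event $A$. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve only universal constants, and $|\cdot|$ is the Euclidean norm.

Three facts about a chain $P$ with flow $\pi$ are used repeatedly. They are proved in the Appendix. With the convention $1/0=0$, define $z(x)\in\mathbb R^{2m}$, indexed by an edge $e$ and one of its endpoints $s$, by

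$$z_{s,e}=\sqrt{\pi_e}\,(Y_e/\pi_e-Y_s/\pi_s).$$

The forward half of $z$ is a rescaling of the residuals used in [5].

**Lemma 1.** *We have $E_Pz=0$ and $E_Pzz^\top\preceq2\,\mathrm{Id}$. Hence $|E_P[\varphi z]|^2\le2E_P(\varphi-1)^2$ for every function $\varphi$ of the path.*

**Lemma 2.** *For every real function $\Phi$ on the sites,*

$$P\Big(\max_t|\Phi(s_t)-\Phi(o)|\ge\tfrac1{16}\Big)\lesssim\sum_{(s,J)}\bigg(\Big|\sum_{e\in J}\pi_e(\Phi(e)-\Phi(s))\Big|+\sum_{e\in J}\pi_e(\Phi(e)-\Phi(s))^2\bigg).$$

**Lemma 3.** *Let $d$ be $H^2$ or $d_{TV}$. For every chain $Q$ and set of states $U$,*

$$d(P,Q)\lesssim P(\text{visit }U)+\sum_{s\notin U}\pi_s\,d(p_s,q_s).$$

Sums involving $p_s$ run over nonterminal states. The Hellinger case of Lemma 3 is a variant of Jayram's chain rule [14].

## 3. MEDIAN ROUNDING AND ONE-STEP CORRECTION

For $f\in\mathbb R^N$, put $f[a]=\frac1N\sum_if_iY_a(y_i)$. Products of vectors in $\mathbb R^N$ are coordinatewise. The *energy* of $f$ with respect to a flow $\alpha$ is

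$$\mathcal E_\alpha(f)=\sum_{(s,J)}\sum_{e\in J}\alpha_e\Big(\frac{f[e]}{\alpha_e}-\frac{f[s]}{\alpha_s}\Big)^2.$$

We seek a flow and a large subset of the data whose energy is small, and stays small when a few paths are removed.

Fix a failure probability $\delta\le1/2$. Let $K=\lfloor N/(C_0\log(m/\delta))\rfloor$ for a large constant $C_0$. If $K=0$, we output any chain. Otherwise, introduce variables $w_i$, indicating that path $i$ is kept, and $\zeta_{a,k}$ for $0\le k\le K$, indicating that the flow at $a$ is $k/K$. Put

$$\alpha_a=\sum_k\tfrac kK\,\zeta_{a,k},\qquad \iota_a=\sum_{k\ge1}\tfrac Kk\,\zeta_{a,k}.$$

Reading $1/\alpha_a$ as $\iota_a$ makes the energy a polynomial. We impose the equalities

$$\begin{gathered}w_i^2=w_i,\qquad \zeta_{a,k}\zeta_{a,l}=\mathbf 1_{k=l}\,\zeta_{a,k},\qquad \sum_k\zeta_{a,k}=1,\\ Y_a(y_i)\,w_i\,\zeta_{a,0}=0,\qquad \alpha\text{ satisfies (2)}.\end{gathered}\tag{3}$$

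A linear functional $\tilde E$ on polynomials of degree at most 20 is *feasible* if $\tilde E1=1$ and the following hold whenever the degrees permit.

1. $\tilde E$ respects each equality in (3), multiplied by any polynomial.
2. $\tilde Eh^2\ge0$ and $\tilde E[(16-\iota_aw[a])h^2]\ge0$ for every polynomial $h$ and site $a$.
3. $\tilde E\,\mathcal E_\alpha(wf)\le16|f|^2/N$ for every $f\in\mathbb R^N$.

These are linear equations and linear matrix inequalities of polynomial size.

**Algorithm 1 (median rounding).**

1. Find a feasible $\tilde E$ minimizing $\tilde E\big[\frac1N\sum_i(1-w_i)+\mathcal E_\alpha(w)\big]$.
2. For each edge $e$ leaving a state $s$, the numbers $\tilde E[\zeta_{s,k}\zeta_{e,l}]$ form a distribution on pairs $(k,l)$. Let $\bar q_e$ be the smallest median of $l/k$ under it, with $l/0=0$.
3. Normalize $(\bar q_e)$ at each state, using the uniform vector if it is zero. Output the resulting chain $Q$.

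For total variation we add a one-step correction in the sense of Le Cam [15]. Let $\beta$ be the flow of $Q$, and put $f_v=\sum_ev_eY_e$ for $v\in\mathbb R^m$. Call $v$ *centered* if $\sum_{e\text{ leaving }s}q_ev_e=0$ for every $s$. In that case $f_v$ is a sum of martingale differences under $Q$, and $E_Qf_v^2=\sum_e\beta_ev_e^2$. For centered $v\in[-1,2]^m$, let $Q_v$ be the chain with transition probabilities $q_e(1+v_e)$.

**Algorithm 2 (correction).**

1. Compute $Q$ by Algorithm 1, and draw independent paths $x'_1,\dots,x'_N$ from $Q$.
2. Minimize $\theta$ over centered $v\in[-1,2]^m$, $w\in[0,1]^N$ and $\psi\in\mathbb R^N$, subject to
$$\sum_e\beta_ev_e^2\le\theta,\quad \frac1N\sum_i(1-w_i)\le\theta,\quad \frac1N\sum_i|\psi_i|\le\theta,\quad \frac1N\sum_i\psi_i^2\le17,$$
$$\frac1N\sum_iw_iY(y_i)Y(y_i)^\top\preceq\frac1N\sum_i\big(1+f_v(x'_i)+\psi_i\big)Y(x'_i)Y(x'_i)^\top+\frac\varepsilon m\mathrm{Id}.\tag{4}$$
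3. Output $\hat Q=Q_v$.

Both programs are solvable to any inverse-polynomial accuracy in polynomial time. As is customary, we analyze exact solutions. The variables and the coefficients in our arguments are polynomially bounded, so a sufficiently small inverse-polynomial tolerance affects only the constants.

## 4. DIMENSION-FREE ROBUSTNESS

We first show that Algorithm 1 competes with the best chain up to a constant factor. It needs to know neither $\varepsilon$ nor the amount of misspecification.

**Theorem 1 (Hellinger Distance).** *Let $\mu$ be any distribution on paths, let $P^\circ$ be any chain, and put*

$$\eta=H^2(\mu,P^\circ)+\varepsilon+\frac{m\log(m/\delta)}N.$$

*With probability at least $1-\delta$, the output $Q$ of Algorithm 1 satisfies the following.*

1. *$H^2(\mu,Q)\lesssim\eta$.*
2. *There are a chain $P$ with flow $\pi$ and a set of states $U$ such that*
$$\sum_s\pi_sd_{TV}(p_s,p^\circ_s)+P(\text{visit }U)+\sum_{s\notin U}\pi_sH^2(p_s,q_s)\lesssim\eta.$$

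Apart from the logarithm, each term of $\eta$ is unavoidable. The first is forced because $Q$ is a chain, and the other two arise already for $T=1$. The sample enters the proof only through the next lemma, which is proved in the Appendix.

**Lemma 4.** *Let $P$ be a chain whose flow $\pi$ takes values in $K^{-1}\mathbb Z$, and let $\eta'=H^2(\mu,P)+\varepsilon+m/K$. With probability at least $1-\delta$, there is a set $I$ of $(1-O(\eta'))N$ indices such that, for all sites $a$ and all $f\in\mathbb R^N$,*

$$\mathbf 1_I[a]\le16\pi_a,\qquad \mathcal E_\pi(\mathbf 1_I)\lesssim\eta',\qquad \mathcal E_\pi(\mathbf 1_If)\le16|f|^2/N.$$

**Proof of Theorem 1.**

Result 1 follows from Result 2, Lemma 3 and the triangle inequality, so we prove Result 2. We may assume that $\eta$ is below a small constant, since otherwise we take $P=P^\circ$ and let $U$ contain all states. In particular $K\ge1$.

*Step 1: a feasible point.* By the integrality of network flows, there is a flow $\pi$ with values in $K^{-1}\mathbb Z$ that is within $1/K$ of the flow $\pi^\circ$ of $P^\circ$ on every edge. Let $P$ be a chain with flow $\pi$. For $e$ leaving $s$,

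$$\pi_s|p_e-p_e^\circ|\le|\pi_e-\pi_e^\circ|+p_e^\circ|\pi_s-\pi_s^\circ|.$$

Hence $\sum_s\pi_sd_{TV}(p_s,p_s^\circ)\le m/K\lesssim\eta$, and $\eta'\lesssim\eta$ by Lemma 3. Fix $I$ as in Lemma 4. Evaluation at $w=\mathbf 1_I$, $\alpha=\pi$ is feasible and has objective value $O(\eta)$. So the minimizer $\tilde E$ has objective value $O(\eta)$.

*Step 2: the common part of the data.* From now on, identities between polynomials are understood modulo (3), and $\|h\|=(\tilde Eh^2)^{1/2}$ is a seminorm. All polynomials that appear have degree below 20. Each $\alpha_a$ is a square, namely that of $\sum_k\sqrt{k/K}\,\zeta_{a,k}$. Define

$$g_a=(w\mathbf 1_I)[a],\qquad u_a=g_a/\pi_a,\qquad r_a=\iota_ag_a,\qquad F_a=u_ar_a.$$

Informally, $F_a$ is near 1 when the true flow, the candidate flow and the retained clean paths agree at $a$. If $\pi_a=0$, then $g_a=0$ by Lemma 4. Also $\alpha_a\iota_a=1-\zeta_{a,0}$ and $\zeta_{a,0}g_a=0$. Therefore, for every site and every fan,

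$$\pi_au_a=g_a=\alpha_ar_a,\qquad \pi_aF_a=\alpha_ar_a^2,\qquad \sum_{e\in J}g_e=g_s.\tag{5}$$

Let $\xi$ be $u_a$ or $r_a$. Both $\xi$ and $16-\xi$ are nonnegative combinations of squares and of $16-\iota_aw[a]$. Indeed, $w_i$, $1-w_i$ and $\zeta_{a,k}w_i$ are squares, and $\mathbf 1_I[a]\le16\pi_a$. The identity

$$32(256-\xi^2)=(16-\xi)(16+\xi)^2+(16+\xi)(16-\xi)^2$$

then gives, for every $h$ of degree at most 3,

$$\|u_ah\|\le16\|h\|,\qquad \|r_ah\|\le16\|h\|,\qquad |\tilde E[F_ah^2]|\le256\|h\|^2.\tag{6}$$

The last bound follows from the first two by Cauchy–Schwarz. For each fan, put

$$D_{s,J}=\sum_{e\in J}\tilde E\big[\alpha_e(r_e-r_s)^2+\pi_e(u_e-u_s)^2\big].$$

The sum of these numbers is $\tilde E\mathcal E_\alpha(w\mathbf 1_I)+\tilde E\mathcal E_\pi(w\mathbf 1_I)$. By feasibility condition 3, applied to $f=\mathbf 1_{I^c}$,

$$\tilde E\mathcal E_\alpha(w\mathbf 1_I)\le2\tilde E\mathcal E_\alpha(w)+2\tilde E\mathcal E_\alpha(w\mathbf 1_{I^c})\lesssim\eta.$$

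The quadratic form $16|f|^2/N-\mathcal E_\pi(\mathbf 1_If)$ is nonnegative, hence a sum of squares. We may therefore substitute $f=1-w$, which gives

$$\tilde E\mathcal E_\pi(w\mathbf 1_I)\le2\mathcal E_\pi(\mathbf 1_I)+\frac{32}N\sum_i\tilde E(1-w_i)\lesssim\eta.$$

Thus

$$\sum_{(s,J)}D_{s,J}\lesssim\eta.\tag{7}$$

*Step 3: agreement along an entire path.* Write $F_e-F_s=u_e(r_e-r_s)+r_s(u_e-u_s)$. By (5), $\pi_eu_e^2=F_e\alpha_e$. So (6) gives

$$\sum_{e\in J}\pi_e\|F_e-F_s\|^2\le512D_{s,J}.\tag{8}$$

Using (5) and the flow equations for $\pi$ and $\alpha$, we also have the exact identity

$$\sum_{e\in J}\pi_e(F_e-F_s)=\sum_{e\in J}\alpha_er_e^2-\alpha_sr_s^2=\sum_{e\in J}\alpha_e(r_e-r_s)^2.\tag{9}$$

Now consider the real numbers $\Phi(a)=\|1-F_a\|^2$. They satisfy

$$\Phi(e)-\Phi(s)=\|F_e-F_s\|^2-2\tilde E[(1-F_s)(F_e-F_s)].$$

Multiply by $\pi_e$ and sum over the fan. By (8), (9) and (6),

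$$\Big|\sum_{e\in J}\pi_e(\Phi(e)-\Phi(s))\Big|\lesssim D_{s,J}.$$

Moreover $\|F_a\|\le256$, so $|\Phi(e)-\Phi(s)|\lesssim\|F_e-F_s\|$. By (8),

$$\sum_{e\in J}\pi_e(\Phi(e)-\Phi(s))^2\lesssim D_{s,J}.$$

At the root, $u_o=r_o=g_o$. Hence, by (6) and convexity,

$$\Phi(o)=\|1-g_o^2\|^2\lesssim\|1-g_o\|^2\le\frac1N\sum_i\tilde E(1-w_i\mathbf 1_{i\in I})\lesssim\eta.$$

In particular $\Phi(o)\le1/16$. Let $U=\{s:\Phi(s)>1/8\}$. Lemma 2 and (7) give $P(\text{visit }U)\lesssim\eta$.

*Step 4: the median.* Fix a nonterminal $s\notin U$. Then $\pi_s>0$, since otherwise $\Phi(s)=1$. Let $J$ be the set of edges leaving $s$, and fix $e\in J$. Put $\chi_{kl}=\zeta_{s,k}\zeta_{e,l}$ and $q_{kl}=l/k$. For $k\ge1$, (5) gives

$$\chi_{kl}\,g_s(q_{kl}-p_e)=\chi_{kl}\Big[\tfrac lK(r_s-r_e)-\pi_e(u_s-u_e)\Big].$$

Divide by $\sqrt{q_{kl}}+\sqrt{p_e}$. The two coefficients on the right then have squares at most $kl/K^2$ and $\pi_s\pi_e$. Multiplying by $r_s/\pi_s$ and taking seminorms, we obtain

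$$(\sqrt{q_{kl}}-\sqrt{p_e})^2\|\chi_{kl}F_s\|^2\le\frac2{\pi_s^2}\tilde E\Big[\chi_{kl}r_s^2\big(\alpha_s\alpha_e(r_e-r_s)^2+\pi_s\pi_e(u_e-u_s)^2\big)\Big].$$

This also holds if $k=0$ or $q_{kl}=p_e=0$, because the left side is then zero. Sum over $(k,l)$, and use $\alpha_sr_s^2=\pi_sF_s$ and (6):

$$\sum_{k,l}(\sqrt{q_{kl}}-\sqrt{p_e})^2\|\chi_{kl}F_s\|^2\le\frac{512}{\pi_s}\tilde E\big[\alpha_e(r_e-r_s)^2+\pi_e(u_e-u_s)^2\big].\tag{10}$$

Let $\chi$ be the sum of those $\chi_{kl}$ with $|\sqrt{q_{kl}}-\sqrt{p_e}|\ge|\sqrt{\bar q_e}-\sqrt{p_e}|$. Since $\bar q_e$ is a median, $\tilde E\chi\ge1/2$. The $\chi_{kl}$ are orthogonal idempotents, so

$$\|\chi F_s\|\ge\|\chi\|-\|1-F_s\|\ge2^{-1/2}-8^{-1/2}=8^{-1/2}.$$

The left side of (10) is therefore at least $(\sqrt{\bar q_e}-\sqrt{p_e})^2/8$. Normalizing the vector $(\sqrt{\bar q_e})_{e\in J}$ at most doubles its distance from the unit vector $(\sqrt{p_e})_{e\in J}$. Hence $\pi_sH^2(p_s,q_s)\lesssim D_{s,J}$. Summing over $s\notin U$ and applying (7) completes the proof. ∎

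When $\mu$ is a chain and $N$ is large, Theorem 1 gives total variation error $O(\sqrt\varepsilon)$. The correction step makes this nearly linear in $\varepsilon$.

**Theorem 2 (Total Variation).** *Suppose that $\mu$ is a chain, $0<\varepsilon\le1/2$ and $N\ge(m/\varepsilon)^C\log(1/\delta)$. With probability at least $1-2\delta$, Algorithm 2 outputs a chain $\hat Q$ with*

$$H^2(\mu,\hat Q)\lesssim\varepsilon,\qquad d_{TV}(\mu,\hat Q)\lesssim\varepsilon\log^3(1/\varepsilon).$$

Error of order $\varepsilon$ is unavoidable, and the statistical query lower bounds of [16] indicate that efficient methods must lose some further factor. The proof controls a mean through accurately matched second moments, as in [4, 17]. Comparing corrupted data with a reference sample is also used in [18]. We need two more lemmas, both proved in the Appendix.

**Lemma 5.** *For centered $v\in[-1,2]^m$, we have $\sum_x|Q_v(x)-(1+f_v(x))Q(x)|\lesssim E_Qf_v^2$.*

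**Lemma 6.** *Let $|\varphi|\le1$ and $M=\sum_t\big(E_Q[\varphi\mid e_t]-E_Q[\varphi\mid s_{t-1}]\big)$. Then $M=f_c$ almost surely for some $c\in[-2,2]^m$, and $E_Q[f_v\varphi]=E_Q[f_vM]$ for every centered $v$. Moreover, $E_Q(|M|-L)_+^4\le\varepsilon^4$ for $L=C\log^{3/2}(1/\varepsilon)$.*

**Proof of Theorem 2.**

We may assume that $\varepsilon$ is below a small constant. Apply Theorem 1 with $P^\circ=\mu$, so that $\eta\lesssim\varepsilon$, and take $P,\pi,U$ from Result 2. By Lemma 3, $d_{TV}(\mu,P)+H^2(P,Q)\lesssim\varepsilon$.

*Step 1: linearization.* Let $U'=\{s:\beta_s>4\pi_s\}$ and $\Phi(a)=E_Q[\sqrt{P/Q}\mid Y_a=1]$. Then $\Phi(o)=1-O(\varepsilon)$, whereas $\Phi(s)\le\sqrt{\pi_s/\beta_s}<1/2$ on $U'$. Apply Lemma 2 to the chain $Q$. The linear terms vanish, and by Lemma 1 the quadratic terms sum to at most $2H^2(P,Q)$. Thus $Q(\text{visit }U')\lesssim\varepsilon$, and consequently $P(\text{visit }U')\lesssim\varepsilon$.

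For $s\notin U\cup U'$, let $b_s=\sum_{e\text{ leaving }s}(p_e-2q_e)_+$. On the edges leaving such an $s$ with $q_e>0$, set

$$v_e^*=\min(p_e/q_e,2)-1+b_s.$$

Set $v^*_e=0$ on all other edges. Then $v^*$ is centered and lies in $[-1,2]^m$. For $s\notin U\cup U'$, termwise comparison gives

$$b_s\lesssim H^2(p_s,q_s),\qquad \sum_eq_e(v_e^*)^2\le\sum_eq_e\big(\min(p_e/q_e,2)-1\big)^2\lesssim H^2(p_s,q_s),$$

where $e$ runs over the edges leaving $s$. Since $\beta_s\le4\pi_s$ at these states, $f^*=f_{v^*}$ satisfies $E_Q(f^*)^2\lesssim\varepsilon$. Also $q_e(1+v_e^*)\ge\min(p_e,2q_e)$, so the transition vector of $Q_{v^*}$ at $s$ is within $b_s$ of $p_s$ in total variation. Lemma 3 gives $d_{TV}(\mu,Q_{v^*})\lesssim\varepsilon$.

Let $G=\{x:Q(x)>0,\ \mu(x)\le4Q(x)\}$ and $\rho=\mathbf 1_G\,\mu/Q-1-f^*$. We have $\mu(G^c)\le4H^2(\mu,Q)\lesssim\varepsilon$. Together with Lemma 5, this gives

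$$E_Q|\rho|\lesssim\varepsilon,\qquad E_Q\rho^2\le16.\tag{11}$$

*Step 2: sampling and feasibility.* Put $\Lambda(t)=(|t|-L)_+^4$. For $v,c\in[-2,2]^m$, $k\in\{0,1,2\}$ and edges $e,e'$, consider the functions

- $\mathbf 1_GY_eY_{e'}$, $\mathbf 1_Gf_c^k$ and $\mathbf 1_G\Lambda(f_c)$ on the clean sample $(x_i)$;
- $|\rho|$, $\rho^2$, $(1+f^*+\rho)Y_eY_{e'}$, $(1+f_v)f_c^k$ and $\Lambda(f_c)$ on the simulated sample $(x'_i)$.

Their values and their Lipschitz constants in $(v,c)$ are bounded by a polynomial in $m$. The set $G$ depends on the data only through $Q$, which takes at most $(K+1)^{2m}$ values. The simulated paths are independent given the data. Apply Hoeffding's inequality with a union bound over these values of $Q$ and over a grid for $(v,c)$. With probability at least $1-\delta$, all the empirical means are within $\varepsilon^4/m^2$ of their expectations.

On this event, take $v=v^*$, $\psi_i=\rho(x'_i)$ and $w_i=\mathbf 1\{y_i=x_i\in G\}$. The left side of (4) is dominated by the clean empirical mean of $\mathbf 1_GYY^\top$. That mean and the sum on the right are both entrywise within $\varepsilon^4/m^2$ of $E_\mu[\mathbf 1_GYY^\top]$, so (4) holds. The other constraints hold with $\theta\lesssim\varepsilon$.

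Let $(\hat v,w,\psi)$ now denote the minimizer, and put $\hat f=f_{\hat v}$. Then $E_Q\hat f^2\lesssim\varepsilon$. Since $(\sqrt{1+v}-1)^2\le v^2$, Lemma 3 gives $H^2(Q,\hat Q)\lesssim\varepsilon$. This proves the Hellinger bound.

*Step 3: the error of the correction.* Put $\Delta=E_Q|\hat f-f^*|$. By Lemma 5, $d_{TV}(\mu,\hat Q)\lesssim\Delta+\varepsilon$. Apply Lemma 6 to $\varphi=\operatorname{sign}(\hat f-f^*)$. This yields $M=f_c$ with $\Delta=E_Q[(\hat f-f^*)M]$.

Let $\nu$ be $Q$, the simulated empirical measure, or the clean empirical measure restricted to $G$. In each case $\nu(\Lambda(M))\le5\varepsilon^4$. Since $|M|\le2\max(L,|M|-L)$, Cauchy–Schwarz shows that every weight $h$ with $\nu(h^2)\le17$ satisfies

$$|\nu(hM^k)|\lesssim L^k\nu(|h|)+\varepsilon,\qquad k=0,1,2.\tag{12}$$

Define the linear functional

$$R(h)=\frac1N\sum_i\big(1+\hat f(x'_i)+\psi_i\big)h(x'_i)-\frac1N\sum_{i:\,y_i=x_i\in G}w_ih(x_i).$$

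In $R(M^k)$ we make four replacements. We drop $\psi$. We give weight 1 to every clean path in $G$. We replace empirical means by expectations. Finally, we replace $\mathbf 1_G\mu$ by $(1+f^*)Q$. By (11), (12) and Step 2, each costs $O(\varepsilon L^k)$. Hence

$$R(M^k)=E_Q[(\hat f-f^*)M^k]+O(\varepsilon L^k).$$

Using (12) once more for $k=2$, we get, for a constant $C_1\ge1$,

$$R(1)\le C_1\varepsilon,\qquad R(M)\ge\Delta-C_1\varepsilon L,\qquad R(M^2)\le C_1L^2(\Delta+\varepsilon).$$

The constant 1 is the sum of $Y_e$ over the edges leaving $o$. So for $b>0$, the function $M-b$ is linear in $Y$, with coefficients at most $2+b$ in absolute value. By (4),

$$-\varepsilon(2+b)^2\le R\big((M-b)^2\big)\le C_1L^2(\Delta+\varepsilon)-2b(\Delta-C_1\varepsilon L)+C_1\varepsilon b^2.$$

Taking $b=C_1L^2$ gives $b\Delta\lesssim\varepsilon b^2$. Therefore $\Delta\lesssim\varepsilon L^2\lesssim\varepsilon\log^3(1/\varepsilon)$. ∎

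## 5. PRODUCT DISTRIBUTIONS, ISING MODELS AND IMITATION

The number of states affects only the sample size and the running time. We can therefore enlarge the state space to cover other models.

**Theorem 3 (Applications).**

1. *Theorems 1 and 2 apply to all product distributions on $\Sigma^n$, with $m=n|\Sigma|$. The output is a product distribution.*
2. *They apply to all distributions on $\Sigma^n$ that factorize over the cliques of a known graph of treewidth $k$, with $m\le n|\Sigma|^{1+(k+1)(1+\log_2n)}$. For fixed $k$ and $|\Sigma|$, the output can be computed, sampled and evaluated in polynomial time.*
3. *Consider an unknown Markov decision process with $S$ states, $A$ actions and horizon $T$, and let $P^\circ$ be the trajectory law of any Markov policy. From an $\varepsilon$-corrupted sample of any trajectory law $\mu$, Algorithm 1 yields a policy whose trajectory law $Q'$ satisfies $H^2(\mu,Q')\lesssim\eta$ with probability at least $1-\delta$. Here $\eta$ is as in Theorem 1, with $m=O(TS^2A)$.*

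Result 1 improves the error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ of [4] to $O(\varepsilon\log^3(1/\varepsilon))$. Result 2 covers Ising models on trees with arbitrary degrees, couplings and fields. It also covers Bayesian networks whose moral graph has bounded treewidth, with no condition on the probability tables. Result 3 shows that, for tabular policies, misspecification need not be amplified by the horizon even when the learner is efficient.

**Proof of Theorem 3.**

*Proof of 1.* Use one state per layer, with $|\Sigma|$ parallel edges between consecutive layers.

*Proof of 2.* Every subgraph has a set of at most $k+1$ vertices whose removal leaves components of at most half its size [19]. Such a set can be found by exhaustive search. List this separator first, and then list the components one after another, recursively.

Let $B_t$ consist of those among the first $t$ vertices that have a later neighbor. Each belongs to the separator of an unfinished component. These components are nested and halve in size, so $|B_t|\le(k+1)(1+\log_2n)$. Let state $s_t$ be the configuration on $B_t$, and let edge $e_t$ record $s_{t-1}$ and the value of vertex $t$. Paths then correspond bijectively to configurations. By factorization, vertex $t$ depends on the earlier vertices only through $B_{t-1}$. The distribution is therefore a chain.

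*Proof of 3.* Alternate layers that choose an action with layers that choose the next state. Let $Q'$ use $q_s$ where actions are chosen, and the true dynamics $p_s^\circ$ elsewhere. Result 2 of Theorem 1 and Lemma 3 give $H^2(P,Q')+H^2(P,P^\circ)\lesssim\eta$. The triangle inequality finishes the proof. ∎

## 6. CONCLUSION

Every finite Markov chain can be learned from corrupted trajectories in polynomial time with a dimension-free error. The error is optimal up to a constant in Hellinger distance, and up to $\log^3(1/\varepsilon)$ in total variation. Some limitations remain. The polynomial in the running time has a large degree, and we do not know the best power of the logarithm. For graphical models, the graph must be known, and the output need not factorize over that graph. Learning an unknown tree at arbitrary temperature remains open.

## 7. APPENDIX

We write $\mathcal F_t=\sigma(e_1,\dots,e_t)$. Besides the inequalities of Hoeffding and Doob, we use the following published results.

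**Theorem 4 (From [20, 21, 22]).**

1. *[20] Let $A_i$ be independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le R$ and $\|\sum_iEA_i\|\le\lambda$. Then $\|\sum_iA_i\|\le2\lambda$ with probability at least $1-de^{-\lambda/(3R)}$.*
2. *[21] Let $\xi_i$ be i.i.d. vectors with $|\xi_i|\le R$ and $E|\xi_i|^2\le\sigma^2$. With probability at least $1-\delta$,*
$$\Big|\frac1N\sum_i\xi_i-E\xi_1\Big|\lesssim\sigma\sqrt{\frac{\log(2/\delta)}N}+\frac{R\log(2/\delta)}N.$$
3. *[21] If $D_t$ are martingale differences with $|D_t|\le2$, and $V=\sum_tE[D_t^2\mid\mathcal F_{t-1}]$, then $\|\sum_tD_t\|_p\lesssim\sqrt p\,\|V^{1/2}\|_p+p$ for $p\ge2$.*
4. *[22] Martingale differences satisfy $E|\sum_tD_t|\lesssim E(\sum_tD_t^2)^{1/2}$.*

**Proof of Lemma 1.**

A linear form with coefficients $c_e$ in the forward coordinates of $z$ equals $\sum_t(h(e_t)-E[h(e_t)\mid s_{t-1}])$, where $h(e)=c_e/\sqrt{\pi_e}$. Its terms are martingale differences. So it has mean zero and variance at most $\sum_e\pi_eh(e)^2\le|c|^2$. The reversed path is also Markov, so the same holds for the backward coordinates. Adding the two halves gives the matrix bound. The last claim follows from $E_P[\varphi z]=E_P[(\varphi-1)z]$ and Cauchy–Schwarz. ∎

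**Proof of Lemma 2.**

Let $V$ be the sum on the right. Put $A_j=\Phi(e_j)-\Phi(s_{j-1})$ and $B_j=\Phi(e_j)-\Phi(s_j)$, so that

$$\Phi(s_t)-\Phi(o)=\sum_{j\le t}A_j-\sum_{j\le t}B_j.$$

The outgoing fans give $\sum_jE|E[A_j\mid\mathcal F_{j-1}]|\le V$ and $\sum_jEA_j^2\le V$. Apply Markov's inequality to the predictable part and Doob's inequality to the martingale part. Then $\max_t|\sum_{j\le t}A_j|<1/48$ outside an event of probability $O(V)$.

In reversed time, the incoming fans give the same conclusion for $\max_t|\sum_{j>t}B_j|$. Each sum $\sum_{j\le t}B_j$ is a difference of two such tail sums, and the lemma follows. ∎

**Proof of Lemma 3.**

For $d_{TV}$, couple the two chains optimally at each step until they differ or visit $U$.

For $H^2$, put $b=\sum_{s\notin U}\pi_sH^2(p_s,q_s)$ and $Z_t=\prod_{j\le t}\sqrt{q_{e_j}/p_{e_j}}$. Let $\tau$ be the first time at which $Z_t\ge2$, $s_t\in U$ or $t=T$. Since

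$$E_P[Z_t\mid\mathcal F_{t-1}]=Z_{t-1}\big(1-\tfrac12H^2(p_{s_{t-1}},q_{s_{t-1}})\big),$$

we have $1-E_PZ_\tau\le b$. The laws of the stopped path under $P$ and $Q$ therefore have squared Hellinger distance at most $2b$. In particular $P(Z_\tau\ge2)\le E_P(Z_\tau-1)^2\le2b$. Thus

$$P(\tau<T)\le P(\text{visit }U)+2b,\qquad Q(\tau<T)\le2P(\tau<T)+4b.$$

Finally, $H^2(P,Q)\le2b+P(\tau<T)+Q(\tau<T)$. ∎

**Proof of Lemma 4.**

Let $G=\{x:P(x)>0,\ \mu(x)\le4P(x),\ |z(x)|^2\le K\}$. Both $\mu$ and $P$ give mass at most $4H^2(\mu,P)$ to $\{\mu>4P\}$, and $E_P|z|^2\le4m$ by Lemma 1. Hence $\mu(G^c)+P(G^c)\lesssim\eta'$. Lemma 1 also gives $E_\mu[\mathbf 1_Gzz^\top]\preceq8\,\mathrm{Id}$ and

$$|E_\mu[\mathbf 1_Gz]|^2\le2E_P(\mathbf 1_G\mu/P-1)^2\le18H^2(\mu,P)+2P(G^c)\lesssim\eta'.$$

Let $I_0=\{i:x_i\in G\}$. Recall that $N/K\ge C_0\log(m/\delta)$, and that every positive $\pi_a$ is at least $1/K$. Apply Result 1 of Theorem 4, in its scalar and matrix forms, and Result 2. With probability at least $1-\delta$, simultaneously for all sites $a$,

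$$N-|I_0|\lesssim\eta'N,\qquad \sum_{I_0}Y_a(x_i)\le8N\pi_a,$$

$$\sum_{I_0}z(x_i)z(x_i)^\top\preceq16N\,\mathrm{Id},\qquad \Big|\frac1N\sum_{I_0}z(x_i)\Big|^2\lesssim\eta'.$$

Let $I$ consist of the uncorrupted indices in $I_0$. Since $\mathcal E_\pi(\mathbf 1_If)=|\frac1N\sum_If_iz(x_i)|^2$, the matrix bound gives the last claim of the lemma. It also gives $|\frac1N\sum_{I_0\setminus I}z(x_i)|^2\le16\varepsilon$, so $\mathcal E_\pi(\mathbf 1_I)\lesssim\eta'$. ∎

**Proof of Lemma 5.**

Expectations are under $Q$. Put $\sigma^2=Ef_v^2$ and $Z_t=\prod_{j\le t}(1+v_{e_j})$. This is a nonnegative martingale with $Z_T=Q_v/Q$. Let $\tau$ be the first time at which $Z_t\ge2$ or $t=T$, and let $A=\{Z_\tau\ge2\}$. Orthogonality of increments gives $E(Z_\tau-1)^2\le4\sigma^2$, so $Q(A)\le4\sigma^2$. Since $Z_\tau\le6$,

$$E\big[(Z_T+1+|f_v|)\mathbf 1_A\big]\le7Q(A)+\sigma\sqrt{Q(A)}\lesssim\sigma^2.$$

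Outside $A$, we have $Z_T-1-f_v=\sum_{t\le\tau}(Z_{t-1}-1)v_{e_t}$. By Result 4 of Theorem 4, this martingale has $L^1$ norm at most

$$C\,E\Big[\max_{t\le\tau}|Z_t-1|\,\Big(\sum_tv_{e_t}^2\Big)^{1/2}\Big].$$

This is $O(\sigma^2)$ by Cauchy–Schwarz and Doob's inequality. ∎

**Proof of Lemma 6.**

Expectations are under $Q$. For $e$ leaving $s$, put $c_e=E[\varphi\mid Y_e=1]-E[\varphi\mid Y_s=1]$, or $c_e=0$ if $\beta_e=0$. Then $c$ is centered and $M=f_c$. For centered $v$, both $E[f_v\varphi]$ and $E[f_vM]$ equal $\sum_e\beta_ev_ec_e$.

Let $d_t=E[\varphi\mid\mathcal F_t]-E[\varphi\mid\mathcal F_{t-1}]$, $a_t=E[d_t^2\mid\mathcal F_{t-1}]$ and $\mathcal G_t=\sigma(e_t,\dots,e_T)$. The Markov property gives $c_{e_t}=E[d_t\mid e_t]$. By Jensen's inequality and the Markov property again,

$$V:=\sum_tE[c_{e_t}^2\mid\mathcal F_{t-1}]\le\sum_tE[a_t\mid s_{t-1}]=\sum_tE[a_t\mid\mathcal G_t].$$

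Since $|\varphi|\le1$, we have $E[\sum_{j\ge t}a_j\mid\mathcal F_{t-1}]\le1$. Successive conditioning gives, for every integer $k\ge2$,

$$E\Big(\sum_ta_t\Big)^k\le k!\sum_{t_1\le\dots\le t_k}E[a_{t_1}\cdots a_{t_k}]\le k!.$$

We now use the duality argument behind Stein's inequality [23]. Let $h\ge0$ have norm 1 in $L^{k/(k-1)}$. Doob's inequality for the decreasing filtration $(\mathcal G_t)$ gives

$$E[hV]\le E\Big[\max_tE[h\mid\mathcal G_t]\,\sum_ta_t\Big]\le k\cdot k.$$

Hence $\|V\|_k\le k^2$, and Result 3 of Theorem 4 gives $\|M\|_{2k}\le C_2k^{3/2}$. For $L\ge eC_2k^{3/2}$,

$$E(|M|-L)_+^4\le\|M\|_8^4\,Q(|M|>L)^{1/2}\lesssim e^{-k}.$$

Taking $k$ to be a large enough multiple of $\log(1/\varepsilon)$ finishes the proof. ∎
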